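# Symmetric duality for multiobjective fractional programming problems without the crossed denominator condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying's weak duality theorem for symmetric multiobjective fractional programs assumes that the denominators are positive at feasible points, and also at the crossed points formed from a primal and a dual feasible point. We determine how far the second assumption can be relaxed for first-order differentiable convex–concave pairs on $R^n_+\times R^m_+$ with $k$ ratios, when the numerators are nonnegative and the denominators positive on both feasible regions. In this class it can always be deleted if and only if $k=m=1$. We measure the failure of weak duality by the length of a chain of comparable positive values attained at common feasible points with one weight vector. If the crossed denominators are nonnegative and $k\geqq2$, the largest length is exactly $\min\{n,m\}+1$. If they are unrestricted, infinite chains occur unless $k=\min\{n,m\}=1$. For one ratio of biaffine functions and $n=m$, the largest length is $2^{\Theta(n)}$.

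**Mathematics Subject Classification (2010)** 90C29; 90C32; 90C46.

**Keywords:** Symmetric duality, multiobjective fractional programming, weak duality, von Neumann model, parametric linear programming.

## Introduction

The study of symmetric dual programs goes back to Dorn [1] and Dantzig et al. [2]. Mond and Weir [3] proposed a pair that needs less convexity. Chandra et al. [4] treated a fractional objective, Weir [5] treated several ratios, and Yang et al. [6] allowed nondifferentiable terms. Ying [7] formulated a higher-order pair with support functions and studied it under higher-order $(F,\alpha,\rho,d)$-convexity. Higher-order fractional pairs over cones were later considered by Jayswal et al. [8] and by Kaur and Sharma [9].

Weak duality compares a primal feasible point $(x,y)$ with a dual feasible point $(u,v)$ through the *crossed point* $(x,v)$, which need not be feasible for either problem. Accordingly, [7] makes two sign assumptions. The standing one is that numerators are nonnegative and denominators positive on the feasible regions. The other, condition (8) of [7, Theorem 3.1], is that the denominators are positive at the crossed point. To our knowledge, it has not been determined whether the second is needed once the first is granted. The difficulty for a counterexample is that a denominator must change sign while both entire feasible regions stay on its positive side.

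The closest earlier work concerns the von Neumann growth model. Kemeny et al. [10] and Thompson [11] showed that a ratio of nonnegative bilinear forms can have several equilibrium values, and that their number is at most the smaller dimension of the matrices. There the denominator can vanish at a crossed point, but it is never negative.

In this paper, we settle the question for first-order differentiable convex–concave pairs on $R^n_+\times R^m_+$ with $k$ ratios that satisfy the standing assumption. Weak duality holds for all such pairs exactly when $k=m=1$. Weak duality forbids two distinct comparable values at points feasible for both problems with the same weights. We show that the largest length of a chain of such positive values is as follows.

| Crossed denominators | $k=1$, $\min\{n,m\}=1$ | $k=1$, $\min\{n,m\}\geqq2$ | $k\geqq2$ |
|---|---|---|---|
| positive, as in [7] | $1$ | $1$ | $1$ |
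| nonnegative | $1$ | $1$ | $\min\{n,m\}+1$ |
| unrestricted | $1$ | $\infty$ | $\infty$ |

For one ratio of biaffine functions with $n=m$ and unrestricted crossed denominators, the largest length is $2^{\Theta(n)}$, in contrast with the linear bound of [10,11]. Our infinite chain for $k\geqq2$ is also valid with free variables, exactly as the programs are written in [7], and it satisfies every hypothesis of [7, Theorem 3.1] other than condition (8) there.

## Preliminaries

For vectors, $x\leqq y$ and $x<y$ are understood componentwise, and $x\le y$ means that $x\leqq y$ and $x\ne y$. The vector of ones is denoted by $e$.

**Definition 2.1.** A function $f(x,y)$ is *convex–concave* if it is convex in $x$ for each $y$ and concave in $y$ for each $x$. It is *biaffine* if it is affine in each of $x$ and $y$ separately.

**Definition 2.2.** Let $F_{x,u}(\cdot)$ be sublinear for each $(x,u)$. A differentiable function $\phi$ is *$F$-convex* if $\phi(x)-\phi(u)\geqq F_{x,u}(\nabla\phi(u))$ for all $x,u$ in its domain.

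**Remark 2.1.** This is the higher-order $(F,\alpha,\rho,d)$-convexity of [7] with $h=0$, $\alpha=1$ and $\rho=0$. In [7] the functional must also satisfy
$$F_{x,u}(a)+a^Tu\geqq0\quad\text{for all }a\geqq0. \tag{1}$$
On $R^n_+$, the functional $F_{x,u}(a)=(x-u)^Ta$ satisfies (1), and every differentiable convex function is $F$-convex.

We use the Poincaré–Miranda theorem [12] in the following form. If $\phi_1,\phi_2$ are continuous on $[0,1]^2$, and $\phi_j\leqq0$ on the side $s_j=0$ and $\phi_j\geqq0$ on the side $s_j=1$ for $j=1,2$, then $\phi_1$ and $\phi_2$ have a common zero.

We also need a small parametric linear program with many optimal vertices. Such programs are known from Murty [13]. The version below uses the folding idea of Ben-Tal and Nemirovski [14], in the form that Yarotsky [15] applied to the square function.

**Lemma 2.1.** For every integer $d\geqq1$ there are a $2d\times(3d+1)$ matrix $E$, vectors $\beta,c,h$ and points $z^1,\dots,z^{2^d}$ such that $h^Tz^l=2l$ and $z^l$ solves
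$$\text{Minimize }(c-sh)^Tz\quad\text{subject to }Ez=\beta,\ z\geqq0 \tag{2}$$
whenever $|s-l|\leqq\frac12$.

**Proof.** Put $N_j=2^{d-j}$ and consider the polytope of all $(r_0,\dots,r_d)$ with
$$0\leqq r_j\leqq\min\{r_{j-1},\,N_{j-1}-r_{j-1}\},\qquad j=1,\dots,d.$$
On it, $r_j\in[0,N_j]$ for all $j$. Let $P_j$ be the piecewise linear interpolant of $r(N_j-r)$ at the integers of $[0,N_j]$. It is concave and symmetric about $N_j/2$, and $P_d=0$. Hence
$$P_{j-1}(r_{j-1})\geqq P_{j-1}(r_j)=N_jr_j+P_j(r_j),$$
with equality if $r_j$ equals its upper bound.

For fixed $r_0$, the minimum of $N_0r_0-\sum_{j=1}^dN_jr_j$ is therefore $N_0r_0-P_0(r_0)$, which is the piecewise linear interpolant of $r_0^2$. After subtracting $2sr_0$, the minimum is attained at $r_0=l$ whenever $|s-l|\leqq\frac12$. Adding $2d$ slack variables gives (2), with $c^Tz=N_0r_0-\sum_{j=1}^d N_jr_j$ and $h^Tz=2r_0$. □

## Symmetric duality without the crossed denominator condition

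Let $k,n,m\geqq1$, and let $f_i,g_i$, $i=1,\dots,k$, be continuously differentiable on an open set containing $R^n_+\times R^m_+$. For $\lambda>0$ with $\lambda^Te=1$ and for $S\in R^k$, put
$$L_S=\sum_{i=1}^k\lambda_i(f_i-S_ig_i).$$
We consider the following pair, in which $\lambda$ is also a variable.

**(P)** Minimize $S$ subject to
$$f_i(x,y)=S_ig_i(x,y)\ \ (i=1,\dots,k),\quad \nabla_yL_S(x,y)\leqq0,\quad y^T\nabla_yL_S(x,y)\geqq0,\quad x,y\geqq0.$$

**(D)** Maximize $W$ subject to
$$f_i(u,v)=W_ig_i(u,v)\ \ (i=1,\dots,k),\quad \nabla_xL_W(u,v)\geqq0,\quad u^T\nabla_xL_W(u,v)\leqq0,\quad u,v\geqq0.$$

These are the programs $(\mathrm{MFP})_S$ and $(\mathrm{MFD})_W$ of [7] with zero higher-order terms and zero support functions, and with both variables nonnegative as in [2]. The constraints force $y_j\,\partial L_S/\partial y_j=0$ in (P) and $u_j\,\partial L_W/\partial x_j=0$ in (D), for every $j$.

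**Definition 3.1.** The pair is *admissible* if all $f_i$ and $-g_i$ are convex–concave on $R^n_+\times R^m_+$ and the standing assumption of [7] holds in the following form.

**(A)** At every feasible point of (P) and of (D), $f_i\geqq0$ and $g_i>0$ for all $i$.

Thus (A) is a property of the data, required for all weights, and not an added constraint. It also excludes feasible points with $f_i=g_i=0$.

**Definition 3.2.** *Weak duality* holds if $S\not\le W$ whenever $(x,y,S)$ is feasible for (P) and $(u,v,W)$ is feasible for (D) with the same $\lambda$. The numbers $g_i(x,v)$ for such points are the *crossed denominators*.

If $(x,y,S)$ is feasible for both problems with the same $\lambda$, it is a *common point* and $S$ is a *common value*. A *chain* is a set of common values $S>0$, all for one $\lambda$, that is totally ordered by $\leqq$. Its *length* is its cardinality.

Condition (8) of [7] says here that the crossed denominators are positive. Under weak duality, every chain has length at most one.

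**Remark 3.1.** An example remains valid if we add variables on which the data do not depend. It also remains valid if we repeat a ratio whose denominator is $1$ and divide its weight among the copies. We therefore give each example in its smallest format.

**Lemma 3.1.** Let the pair be admissible, and let $(x,y,S)$ and $(u,v,W)$ be feasible for (P) and (D) with the same $\lambda$. Then
$$L_S(x,\cdot)\leqq0\ \text{ on }R^m_+,\qquad L_W(\cdot,v)\geqq0\ \text{ on }R^n_+. \tag{3}$$
If $k=1$, then the following also hold for all $x',y'\geqq0$.

(a) If $g(x,y')\leqq0$, then $L_S(x,y')<0$.

(b) If $g(x',v)\leqq0$, then $L_W(x',v)>0$.

(c) Either $g(x,v)>0$ and $S\geqq W$, or $g(x,v)<0$ and $S<f(x,v)/g(x,v)<W$.

**Proof.** By (A), $S\geqq0$, so $L_S(x,\cdot)$ is concave. The constraints of (P) say that it vanishes at $y$ and that $y$ satisfies the first-order conditions for a maximum on $R^m_+$. This gives the first inequality in (3), and the second is obtained in the same way.

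If $L_S(x,y')=0$ in (a), then $y'$ is also a maximizer, so $(x,y',S)$ is feasible for (P), contrary to (A). The proof of (b) is the same.

At $(x,v)$ we have $Wg\leqq f\leqq Sg$ by (3). If $g(x,v)\leqq0$, both inequalities are strict by (a) and (b). This gives (c). □

We first give the cases in which something survives the deletion of the crossed denominator condition.

**Theorem 3.1** (*One ratio*). Let the pair be admissible and let $k=1$.

(a) If every $f(\cdot,y)$ is strongly convex, or every $f(x,\cdot)$ is strongly concave, then weak duality holds.

(b) If $m=1$, then weak duality holds.

(c) If $n=1$, then there is at most one common value.

**Proof.** Write $Q=f/g$ where $g\ne0$. At a point with $Q=t$ we have
$$\nabla L_t=g\,\nabla Q. \tag{4}$$
For (a) and (b), suppose that $(x,y,S)$ and $(u,v,W)$ are feasible with $S<W$. We claim that the closed convex sets
$$\Gamma=\{y'\geqq0: g(x,y')\leqq0,\ L_W(x,y')\geqq0\},\qquad \Gamma'=\{x'\geqq0: g(x',v)\leqq0,\ L_S(x',v)\leqq0\}$$
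are unbounded.

By Lemma 3.1(a), $g(x,\cdot)$ has no zero on $\Gamma$. So $\Gamma$ is the set where $g(x,\cdot)<0$ and $Q(x,\cdot)\leqq W$. By Lemma 3.1(c), $v\in\Gamma$ and $Q(x,v)<W$. If $\Gamma$ were bounded, $Q(x,\cdot)$ would attain a minimum $t<W$ on it, at a point $y'$. This point would be a local minimizer on $R^m_+$. By (4), $(x,y',t)$ would be feasible for (P) with a negative denominator, contrary to (A).

Likewise, $\Gamma'$ is the set where $g(\cdot,v)<0$ and $Q(\cdot,v)\geqq S$, and $Q(x,v)>S$. A maximizer of $Q(\cdot,v)$ on $\Gamma'$ would give a feasible point of (D) with a negative denominator. This proves the claim.

(a) Since $S,W\geqq0$, strong convexity makes $\Gamma'$ bounded and strong concavity makes $\Gamma$ bounded. Either contradicts the claim.

(b) The unbounded interval $\Gamma$ contains $v$ but not $y$, so $y<v$. The function $g(\cdot,v)$ is negative at $x$ and positive at $u$. At its first zero on the segment from $x$ to $u$, we have $f(\cdot,v)>0$ by Lemma 3.1(b). Stopping just before that zero, we obtain $\tilde x$ such that $g(\cdot,v)<0$ on $[x,\tilde x]$ and $f(\tilde x,v)>0$.

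For $z\in[x,\tilde x]$ let $\eta(z)=\min\{y'\geqq0:g(z,y')\leqq0\}$, so that $\eta(z)<v$. The convex function $g(z,\cdot)$ is positive on $[0,\eta(z))$ and negative on $(\eta(z),v]$. Hence $\eta$ is continuous. Define
$$Z=\Big\{z\in[x,\tilde x]:\ f(z,\eta(z))<0\leqq\max_{0\leqq y'\leqq\eta(z)}f(z,y')\Big\}.$$
We have $x\in Z$, by Lemma 3.1(a) and because $y<\eta(x)$ and $f(x,y)\geqq0$. For $z\in Z$ we have $\eta(z)>0$, and hence $g(z,\eta(z))=0$.

The set $Z$ is open in the segment. Indeed, for $z$ near a point of $Z$ we still have $\eta(z)>0$ and $f(z,\eta(z))<0$. Then $Q(z,y')\to-\infty$ as $y'\uparrow\eta(z)$, so $Q(z,\cdot)$ attains a maximum on $[0,\eta(z))$. By (4) the maximizer gives a feasible point of (P), and by (A) we have $f\geqq0$ there.

The set $Z$ is also closed. A limit point $z\notin Z$ would have $f=g=0$ at $(z,\eta(z))$. At this point $\partial_yg<0$, by convexity and $g(z,v)<0$. With $t=\partial_yf/\partial_yg$, the triple $(z,\eta(z),t)$ would be feasible for (P), contrary to (A).

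Thus $\tilde x\in Z$. The concave function $f(\tilde x,\cdot)$ is then nonnegative somewhere to the left of $\eta(\tilde x)$, negative at $\eta(\tilde x)$, and positive at $v>\eta(\tilde x)$. This is impossible.

(c) Let $(x^1,y^1,S)$ and $(x^2,y^2,W)$ be common points with $S<W$. Note that $L_S-L_W=(W-S)g$. By (3) and (A),
$$L_S(x^2,y^1)\geqq0,\quad L_S(x^2,y^2)>0,\quad L_W(x^2,y^1)\leqq0,\quad L_W(x^1,y^1)<0.$$
Using concavity, convexity and (3), we get
$$L_S(x^1,\cdot)\leqq0\leqq L_S(x^2,\cdot)\ \text{ on }[y^1,y^2],\qquad L_W(\cdot,y^1)\leqq0\leqq L_W(\cdot,y^2)\ \text{ on }[x^1,x^2].$$
The Poincaré–Miranda theorem gives $(x^*,y^*)\in[x^1,x^2]\times[y^1,y^2]$ at which $L_S=L_W=0$, that is, $f=g=0$.

If $g(x^2,y^*)\leqq0$, then Lemma 3.1(a) gives $L_S(x^2,y^*)\leqq L_W(x^2,y^*)<0$, which is false. So $g(x^2,y^*)>0$, and concavity gives $\partial_xg(x^*,y^*)\ne0$. With $t=\partial_xf/\partial_xg$, the triple $(x^*,y^*,t)$ is feasible for (D), contrary to (A). □

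Next we replace positivity by nonnegativity. The triangular pattern of zeros in the following proof is the one familiar from the von Neumann model [10,11].

**Theorem 3.2** (*Nonnegative crossed denominators*). Let the pair be admissible, with all crossed denominators nonnegative. If $k=1$, weak duality holds. If $k\geqq2$, every chain has length at most $\min\{n,m\}+1$, and for all $k\geqq2$ and $n,m\geqq1$ this length is attained by biaffine data.

**Proof.** The case $k=1$ follows from Lemma 3.1(c). In general, let $(x^j,y^j,S^j)$, $j=1,\dots,N$, be common points for one $\lambda$, with $0<S^1\le\dots\le S^N$. For $j<l$, (3) gives
$$0\geqq L_{S^j}(x^j,y^l)-L_{S^l}(x^j,y^l)=\sum_i\lambda_i(S_i^l-S_i^j)g_i(x^j,y^l)\geqq0.$$
Together with (3), this yields
$$L_{S^j}(x^j,y^l)=L_{S^l}(x^j,y^l)=0,\qquad g_i(x^j,y^l)=0\ \text{ whenever }S^j_i<S^l_i. \tag{5}$$

Fix $l\geqq2$ and choose $i$ with $S_i^{l-1}<S_i^l$. The nonnegative convex function $L_{S^l}(\cdot,y^l)$ vanishes at $x^1,\dots,x^l$, and hence on their convex hull. It is a combination with positive coefficients of the convex functions $f_r(\cdot,y^l)$ and $-g_r(\cdot,y^l)$, so each of these is affine on that hull. Now $g_i(\cdot,y^l)$ vanishes at $x^1,\dots,x^{l-1}$ by (5), and is positive at $x^l$. So $x^l$ is not in the affine hull of its predecessors. Therefore $N\leqq n+1$.

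Similarly, fix $j<N$ and choose $i$ with $S_i^j<S_i^{j+1}$. The nonpositive concave function $L_{S^j}(x^j,\cdot)$ vanishes on the convex hull of $y^j,\dots,y^N$, so $g_i(x^j,\cdot)$ is affine there. It vanishes at $y^{j+1},\dots,y^N$ and is positive at $y^j$. Therefore $N\leqq m+1$.

For sharpness, let $k=2$ and $n=m$. With the convention $x_0=y_0=1$, put
$$f_1=1,\qquad g_1=\sum_{j=0}^nx_jy_{n-j},\qquad f_2=\sum_{j=0}^n(j+1)x_jy_{n-j},\qquad g_2=1.$$
All four functions are nonnegative, and the equation $1=S_1g_1$ excludes $g_1=0$ at feasible points. So the pair is admissible.

For $\lambda=(\frac12,\frac12)$ and $S=(l+1,1)$, where $0\leqq l\leqq n$, we have $2L_S=\sum_j(j-l)x_jy_{n-j}$. Choose $x,y\geqq0$ with $x_j=0$ for $j>l$, with $y_{n-j}=0$ for $j<l$, and with $x_ly_{n-l}=1/(l+1)$. Then $g_1=1/(l+1)$, $f_2=1$, and the gradient constraints of both problems hold. These $n+1$ values form a chain. □

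We now delete the condition altogether.

**Theorem 3.3** (*Infinite chains for two ratios*). For all $k\geqq2$ and $n,m\geqq1$ there is an admissible pair with an infinite chain, whose data are $C^\infty$ on $R^n\times R^m$. If the constraints $x,y,u,v\geqq0$ are removed, then (A) still holds, and so does every hypothesis of [7, Theorem 3.1] other than its condition (8), for all feasible points.

**Proof.** Let $k=2$ and $n=m=1$. Choose a convex $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma'=1$ on $[1,\infty)$. Put
$$f_1=\log2,\quad g_1=\sigma(y)-\sigma(x),\quad f_2=1+y-x+e^{-x}\big(1+\tfrac12\sin x\big)-e^{-y},\quad g_2=1.$$
With $\kappa(x)=1+\frac12(\sin x-\cos x)>0$, we have
$$\partial_xf_2=-1-e^{-x}\kappa(x),\qquad \partial_{xx}f_2=e^{-x}(1-\cos x),\qquad \partial_yf_2=1+e^{-y}.$$
So all $f_i$ and $-g_i$ are convex–concave on $R\times R$.

*The hypotheses.* We do not use the signs of the variables. The gradient constraints of (P) and (D) are
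$$\lambda_1S_1\sigma'(y)\geqq\lambda_2(1+e^{-y}),\qquad \lambda_1W_1\sigma'(u)\geqq\lambda_2\big(1+e^{-u}\kappa(u)\big).$$
They force the first objective value to be positive, and hence $g_1>0$. At any point $(x,y)$ with $g_1>0$ we have $y>\max\{x,0\}$, and hence $f_2>0$. This proves (A).

Let $x_+=\max\{x,0\}$ and $F_{x,u}(a)=(x_+-u)a$. This functional satisfies (1) for all real $x,u$. Each function $\phi$ among $f_i(\cdot,v)$, $-g_i(\cdot,v)$, $-f_i(x,\cdot)$, $g_i(x,\cdot)$ is convex on $R$ and nonincreasing on $(-\infty,0]$. Therefore
$$\phi(x)\geqq\phi(x_+)\geqq\phi(u)+F_{x,u}(\phi'(u)).$$
These are the convexity hypotheses of [7, Theorem 3.1], with both functionals equal to $F$, $\alpha=\bar\alpha=1$ and $\rho_i=\bar\rho_i=0$. Condition (9) there reads $0\geqq0$.

*The chain.* For $\lambda=(\frac12,\frac12)$ and $x,y\geqq1$, we obtain a common point whenever
$$S_1=1+e^{-y}=1+e^{-x}\kappa(x),\qquad S_1(y-x)=\log2,\qquad S_2=f_2(x,y).$$
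So we need $y=x-\log\kappa(x)$ and
$$-\big(1+e^{-x}\kappa(x)\big)\log\kappa(x)=\log2.$$
Put $x=2\pi j+s$. As $j\to\infty$, the left side tends to $-\log\kappa(s)$, uniformly for $|s|\leqq1$. Since $\kappa(0)=\kappa'(0)=\frac12$, the intermediate value theorem gives solutions $s_j\to0$ for all large $j$.

Let $\varepsilon_j=e^{-2\pi j-s_j}\kappa(s_j)$. The corresponding common values are $S_1^j=1+\varepsilon_j$ and
$$S_2^j=1+\frac{\log2}{1+\varepsilon_j}+\varepsilon_j\Big(\frac{1+\frac12\sin s_j}{\kappa(s_j)}-1\Big)=1+\log2+(1-\log2+o(1))\,\varepsilon_j.$$
Since $\log2<1$ and $\varepsilon_{j+1}/\varepsilon_j\to e^{-2\pi}$, both coordinates are strictly decreasing for large $j$. □

For one ratio, the proof of Theorem 3.1 shows that a counterexample must exploit unboundedness. It is convenient to bring infinity to a finite distance. For $a\geqq0$, call $X_a=\{x\geqq0:a^Tx<1\}$ a *truncated orthant*. By a pair on $X_a\times X_b$ we mean (P) and (D) with the variables restricted to these sets.

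**Lemma 3.2.** Let $k=1$, and let $\hat f,\hat g$ be continuously differentiable on $R^n\times R^m$. Put $\xi=1+a^Tx$, $\zeta=1+b^Ty$, $\hat x=x/\xi$, $\hat y=y/\zeta$ and
$$f(x,y)=\xi\zeta\,\hat f(\hat x,\hat y),\qquad g(x,y)=\xi\zeta\,\hat g(\hat x,\hat y).$$
Then $(x,y,t)\mapsto(\hat x,\hat y,t)$ maps the primal and dual feasible sets of $(f,g)$ on $R^n_+\times R^m_+$ bijectively onto those of $(\hat f,\hat g)$ on $X_a\times X_b$. If $(\hat f,\hat g)$ is admissible on $X_a\times X_b$, then $(f,g)$ is admissible. Biaffine data remain biaffine, and real analytic data remain real analytic.

**Proof.** The map $x\mapsto\hat x$ is a bijection from $R^n_+$ onto $X_a$, and likewise for $y$. We have $L_t=\xi\zeta\hat L_t$. At a point where this vanishes,
$$\nabla_yL_t=\xi\big(\nabla_{\hat y}\hat L_t-(\hat y^T\nabla_{\hat y}\hat L_t)\,b\big),\qquad y^T\nabla_yL_t=\xi\,\hat y^T\nabla_{\hat y}\hat L_t.$$
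So the conditions $\nabla_yL_t\leqq0$, $y^T\nabla_yL_t=0$ are equivalent to the same conditions for $\hat L_t$. The dual is treated in the same way. Since $\xi\zeta>0$, assumption (A) is preserved. The perspective operation preserves convex, concave and affine functions, and the formulas preserve analyticity. □

In the examples below we construct the data on truncated orthants and omit the hats. The first shows that the two variables in Theorem 3.1(b) cannot be interchanged.

**Example 3.1.** Let $k=n=1$ and $m=2$, with $x\geqq0$ and $y=(q,\tau)\in R_+\times[0,1)$. Consider the biaffine functions
$$g=-1-(x-2)(q-2),\qquad f=3g+q-x+\tau(3-x).$$

At a primal feasible point, $\partial_\tau L_S\leqq0$ gives $x\geqq3$. Since $L_S$ is affine in $y$, we have $L_S(x,0)=L_S-y^T\nabla_yL_S=0$. Hence
$$S=3-\frac{x}{2x-5}\in\big[0,\tfrac52\big),\qquad \partial_qL_S=-\frac{(x-2)^2+1}{2x-5}<0.$$
So $q=0$ and $g=2x-5>0$.

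At a dual feasible point,
$$g\,\partial_xL_W=g\,\partial_xf-f\,\partial_xg=1+\tau+(q-2)(q-2+\tau)\geqq1+\tau-\tfrac14\tau^2>0.$$
So $g>0$ and $\partial_xL_W>0$. Hence $u=0$ and $W=3+(q+3\tau)/g\geqq3$.

The pair is therefore admissible. The point $(x,q,\tau,S)=(5,0,0,2)$ is primal feasible and $(u,q,\tau,W)=(0,3,0,6)$ is dual feasible. Every primal value is smaller than every dual value.

**Theorem 3.4** (*Infinite chains for one ratio*). If $k=1$ and $n,m\geqq2$, there is an admissible pair with real analytic data for which $2\pi j$ is a common value for every integer $j\geqq1$.

**Proof.** Let $\omega(t)=\frac25\sin t+\frac1{10}\sin2t$. Then
$$|\omega|\leqq\tfrac12,\qquad \omega'(t)=\tfrac25\big(\cos t+\tfrac12\big)^2-\tfrac3{10}\geqq-\tfrac3{10},\qquad|\omega''|\leqq\tfrac45.$$
Put $\varphi(t)=\frac12t^2-2t+\omega(t)$ and $\psi(t)=\frac12t^2-\omega(t)$. Their second derivatives lie in $[\frac15,\frac95]$. So the convex conjugates $\varphi^*,\psi^*$ are real analytic on $R$, and their derivatives are the inverses of $\varphi',\psi'$. Moreover, $\varphi^*(p)\geqq2p-\varphi(2)\geqq2p+\frac32$ and $\psi^*(0)\leqq\frac12$.

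For $x=(p,\theta)$ and $y=(q,\tau)$ in $R_+\times[0,1)$, put
$$f=\varphi^*(p)-\psi^*(q)-\tfrac{\tau}{10}\big(p+\tfrac32\big)-\tfrac{\theta}{10}\big(q+\tfrac12\big),\qquad g=2+p-q-\tfrac{\theta+\tau}{10}.$$
Then $f$ is convex–concave, $g$ is affine, and $g>\frac95+p-q$. We have
$$\begin{aligned}
\partial_pL_t&=(\varphi^*)'(p)-t-\tfrac\tau{10},&\qquad \partial_\theta L_t&=\tfrac1{10}\big(t-q-\tfrac12\big),\\
\partial_qL_t&=t-(\psi^*)'(q)-\tfrac\theta{10},&\qquad \partial_\tau L_t&=\tfrac1{10}\big(t-p-\tfrac32\big).
\end{aligned}$$

Consider a primal feasible point with value $t$. If $q=0$, then $g>0$ and $f\geqq2p+1-\frac1{10}(p+2)>0$. If $q>0$, then $\partial_qL_t=0$ gives $0<q\leqq\psi'(t)\leqq t+\frac3{10}$. As $\psi'(0)<0$, this implies $t>0$. Also $\partial_\tau L_t\leqq0$ gives $p\geqq t-\frac32$. Thus $p-q\geqq-\frac95$, so $g>0$ and $f=tg>0$.

At a dual feasible point with value $t$, we have $q\leqq t-\frac12$ and $p\geqq\varphi'(t)\geqq t-\frac{23}{10}$. Again $t>0$ and $p-q\geqq-\frac95$. This proves (A).

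Finally, let $t=2\pi j$, $\theta=\tau=0$, $p=\varphi'(t)=t-\frac75$ and $q=\psi'(t)=t-\frac35$. Then $\partial_pL_t=\partial_qL_t=0$, $\partial_\tau L_t<0<\partial_\theta L_t$, and
$$L_t=-\varphi(t)+\psi(t)-2t=-2\omega(t)=0.$$
So this is a common point. Lemma 3.2 completes the proof. □

In the last two examples, the variables $\theta$ and $\tau$ remove unwanted feasible points. The next lemma does this systematically for biaffine data.

**Definition 3.3.** Let $k=1$ and let $f,g$ be biaffine, not necessarily admissible. A common point $(x,y,t)$ is *stable* if $t>0$, $g(x,y)>0$, and for all $s$ near $t$ we have, at $(x,y)$,
$$\nabla_xL_s\geqq0,\quad x^T\nabla_xL_s=0,\quad\nabla_yL_s\leqq0,\quad y^T\nabla_yL_s=0. \tag{6}$$

**Lemma 3.3.** Let $(x^l,y^l,t_l)$ be finitely many stable common points of a biaffine pair on $R^n_+\times R^m_+$. Then there is an admissible biaffine pair on $R_+^{2n+3}\times R_+^{2m+3}$ for which every $t_l$ is a common value.

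**Proof.** Choose $\delta>0$ such that (6) holds at $(x^l,y^l)$ for $|s-t_l|\leqq\delta$ and all $l$. Let $\gamma=\min_lg(x^l,y^l)$ and $T=\max_lt_l$, and let $M$ exceed all $e^Tx^l$ and $e^Ty^l$. Since $\nabla_yL_s$ depends only on $(x,s)$ and $\nabla_xL_s$ only on $(y,s)$, we may define
$$\begin{aligned}
U(x,t)&=\big(\nabla_yL_{t+\delta},\ \gamma-g(x,0),\ -t,\ t-T\big)\in R^{m+3},\\
V(y,t)&=\big(\nabla_xL_{t-\delta},\ g(0,y)-\gamma,\ t,\ T-t\big)\in R^{n+3}.
\end{aligned}$$
Take the variables $(x,\theta)$ and $(y,\tau)$ in the bounded truncated orthants given by $e^Tx/M+e^T\theta<1$ and $e^Ty/M+e^T\tau<1$. For $\varepsilon>0$ put
$$\hat L_t=L_t(x,y)+\varepsilon\,\tau^TU(x,t)+\varepsilon\,\theta^TV(y,t).$$
This is affine in $t$, so $\hat L_t=\hat f-t\hat g$, where $\hat f,\hat g$ are biaffine in $(x,\theta)$ and $(y,\tau)$. On the domain, $\hat g=g+O(\varepsilon)$. Here and below the implied constants depend neither on the point nor on $\varepsilon$.

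At a primal feasible point of the new pair with value $t$, the constraint $\nabla_\tau\hat L_t\leqq0$ gives $U(x,t)\leqq0$. In particular, $0\leqq t\leqq T$ and $g(x,0)\geqq\gamma$. All variables are now bounded, so $y^T\nabla_y\hat L_t=0$ gives $y^T\nabla_yL_t=O(\varepsilon)$. Hence
$$\delta\,y^T\nabla_yg=y^T\nabla_yL_t-y^T\nabla_yL_{t+\delta}\geqq-O(\varepsilon),$$
and so $\hat g=g(x,0)+y^T\nabla_yg+O(\varepsilon)\geqq\gamma-O(\varepsilon)$.

At a dual feasible point we have $V(y,t)\geqq0$. In the same way, $0\leqq t\leqq T$, $g(0,y)\geqq\gamma$ and
$$\delta\,x^T\nabla_xg=x^T\nabla_xL_{t-\delta}-x^T\nabla_xL_t\geqq-O(\varepsilon).$$
So again $\hat g\geqq\gamma-O(\varepsilon)$. For small $\varepsilon$ we therefore have $\hat g>0$ and $\hat f=t\hat g\geqq0$ on both feasible sets, which is (A).

Differentiating the equalities in (6) with respect to $s$ gives $x^T\nabla_xg=y^T\nabla_yg=0$ at $(x^l,y^l)$. Hence $g(x^l,0)=g(0,y^l)=g(x^l,y^l)\geqq\gamma$, and so $U(x^l,t_l)\leqq0$ and $V(y^l,t_l)\geqq0$. Thus $((x^l,0),(y^l,0),t_l)$ is a common point of the new pair. Now apply Lemma 3.2. □

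**Theorem 3.5** (*Exponential chains for one biaffine ratio*). Let $N(n,m)$ be the largest length of a chain of an admissible pair with $k=1$ and biaffine $f,g$. Then
$$N(n,m)\leqq(\min\{n,m\}+1)\,2^{n+m}.$$
For every integer $d\geqq1$,
$$N(n,m)\geqq2^d\quad\text{whenever }\min\{n,m\}\geqq14d+5.$$
In particular, $N(n,n)=2^{\Theta(n)}$.

**Proof.** *Lower bound.* Take the data of Lemma 2.1. Let $x=(z,\mu,\nu)$ and $y=(z',\mu',\nu')$, where $z,z'\in R_+^{3d+1}$ and, for the moment, $\mu,\nu,\mu',\nu'\in R^{2d}$ are free. Define biaffine $f,g$ by the following identity in $s$:
$$\begin{aligned}
f-sg={}&(c-sh)^Tz-\big(c-(s+\tfrac12)h\big)^Tz'-s-\tfrac14\\
&+(\mu'+s\nu')^T(\beta-Ez)-(\mu+s\nu)^T(\beta-Ez').
\end{aligned}$$

Fix $l\in\{1,\dots,2^d\}$ and let $I_l=[l-\frac12,l]$. For $s\in I_l$, the point $z^l$ solves (2) for both parameters $s$ and $s+\frac12$. By linear programming duality there are $w'(s)$ and $w(s)$ such that the vectors
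$$c-sh-E^Tw'(s),\qquad c-(s+\tfrac12)h-E^Tw(s) \tag{7}$$
are nonnegative and orthogonal to $z^l$. These conditions are preserved under convex combinations of $(s,w',w)$. Interpolating between the endpoints of $I_l$, we may therefore take $w'(s)=\mu'_l+s\nu'_l$ and $w(s)=\mu_l+s\nu_l$.

Put $x^l=(z^l,\mu_l,\nu_l)$ and $y^l=(z^l,\mu'_l,\nu'_l)$. At this point, for $s\in I_l$, the vectors (7) are $\nabla_zL_s$ and $-\nabla_{z'}L_s$. The gradients with respect to $\mu,\nu,\mu',\nu'$ vanish, since $Ez^l=\beta$. So (6) holds for $s\in I_l$. Also,
$$L_s(x^l,y^l)=\tfrac12h^Tz^l-s-\tfrac14=l-\tfrac14-s.$$
Thus $g(x^l,y^l)=1$ and $f(x^l,y^l)=l-\frac14$, which is an interior point of $I_l$.

Translate the free variables so that all $2^d$ points become nonnegative. This does not affect (6), because the corresponding gradients vanish. We obtain $2^d$ stable common points with distinct values, on $R_+^{7d+1}\times R_+^{7d+1}$. Lemma 3.3 gives an admissible pair with these common values and $14d+5$ variables on each side.

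*Upper bound.* Write $\bar x=(1,x)$, $\bar y=(1,y)$, $f=\bar x^TA\bar y$ and $g=\bar x^TB\bar y$. Let $(x,y,t)$ be a common point, and let $I,J$ be the supports of $\bar x,\bar y$. Put $C(s)=(A-sB)_{IJ}$. Complementarity and $L_t(x,y)=0$ give
$$\bar x_I^TC(t)=0,\qquad C(t)\bar y_J=0.$$

Let $r=\max_s\operatorname{rank}C(s)$, so that $r\leqq\min\{n,m\}+1$. Suppose that $\operatorname{rank}C(t)=r$. Then the rank is constant near $t$, so there is a differentiable $w(s)$ with $C(s)w(s)=0$ and $w(t)=\bar y_J$. Differentiating at $t$ and multiplying by $\bar x_I^T$ gives $g(x,y)=0$, contrary to (A).

Hence $\operatorname{rank}C(t)<r$. So $t$ is a root of any fixed $r\times r$ minor of $C(s)$ that is not identically zero, and such a minor has degree at most $r$. There are $2^{n+m}$ choices of $(I,J)$, and the bound follows. □

**Corollary 3.1.** Weak duality holds for all admissible pairs with given $k,n,m$ if and only if $k=m=1$. If $k=\min\{n,m\}=1$, every chain of an admissible pair has length at most one. For all other $k,n,m$, some admissible pair has an infinite chain.

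**Proof.** Combine Theorem 3.1(b),(c), Theorems 3.3 and 3.4, Example 3.1 and Remark 3.1. □

**Remark 3.2.** (1) Theorem 3.3 shows that condition (8) cannot be deleted from [7, Theorem 3.1] as it is stated there, even with scalar variables. The other examples and the upper bounds concern the pair on nonnegative orthants. No upper bound is claimed for general higher-order terms or general $F$-convexity.

(2) For biaffine data, the second-order terms $\frac12p^T\nabla_{yy}f_i\,p$ and $\frac12q^T\nabla_{xx}f_i\,q$ vanish, as do those of $g_i$. So the examples in Theorem 3.2, Example 3.1 and Theorem 3.5 apply without change to the second-order pair on nonnegative orthants.

(3) In Theorem 3.4 the primal problem is feasible while the dual problem is unbounded above. Thus, without the crossed denominator condition, there can be infinitely many common points with equal primal and dual values, none of which is optimal for the dual.
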